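\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\cla}{\mathsf{cla}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\MTES}{\textsc{MTES}}
\newcommand{\MMTES}{\textsc{MmaxTES}}
\newcommand{\DTS}{\textsc{DTS}}

\title{On Computing Optimal Trees and Tree Ensembles\\ with Deferred Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees and tree ensembles are standard models for classification.
Komusiewicz, Kunz, Sommer, and Sorge showed that an ensemble of $\ell$ trees with at most $S$ cuts that classifies $n$ given examples can be found in $(4\delta DS)^S\cdot\poly$ time.
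Here, $D$ is the largest domain size and $\delta$ is the largest number of features in which two examples of different classes differ.
For a single tree of size $s$, the bound was later lowered to $(\delta D\log s)^s\cdot\poly$.
We improve both results.
For ensembles, we replace the factor $4DS$ in the base by $\min\{1.5DS,\ D^{1-1/\ell}S^2,\ 81\sqrt{nS}\}$.
For single trees, we obtain the running time $(6\delta\log D)^{2s}\cdot\poly$, whose base is independent of $s$ and only polylogarithmic in $D$.
A further algorithm has base $\Oh(\delta D\log(\delta D))$.
Finally, we show that the logarithm of $D$ cannot be avoided: unless $\mathrm{FPT}=\mathrm{W}[1]$, smallest decision trees cannot be computed in $(s+\log D)^{o(s)}\cdot\poly$ time, even if $\delta\le 15$.
\end{abstract}

\section{Introduction}

A decision tree classifies an example by comparing some of its features with thresholds, and a tree ensemble takes the majority vote of several such trees.
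Models with few cuts are easier to interpret, so one would like to find a smallest model that agrees with the training data.
This is W[2]-hard with respect to the size already for one tree~\cite{OS21}.
Exact algorithms therefore exploit further properties of the data, in particular the largest domain size $D$ and the largest number $\delta$ of features in which two examples of different classes differ.

Ordyniak and Szeider~\cite{OS21} proved that finding a tree of size $s$ is fixed-parameter tractable for $s$, $\delta$, and $D$ combined.
Komusiewicz, Kunz, Sommer, and Sorge~\cite{KKSS} introduced witness trees and obtained the running times $(4\delta DS)^S\cdot\poly$ for ensembles of overall size $S$ and $(\delta Ds)^s\cdot\poly$ for single trees.
Their technique has been extended to other models~\cite{OPRS}, but we know of no substantially faster algorithm for tree ensembles.
For single trees, Staus et al.~\cite{Witty} improved the bound to $(\delta D\log s)^s\cdot\poly$.
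Eiben et al.~\cite{EOPS} showed that $s$ and $\delta$ alone suffice for fixed-parameter tractability, although to our knowledge no bound of the form $(\delta s)^{\Oh(s)}\cdot\poly$ was known.
Kobourov et al.~\cite{Kob} gave the bound $(s^3d)^s\cdot\poly$, where $d\ge\delta$ is the number of features.

The witness-tree algorithm makes three guesses for each new cut: a feature, a threshold, and a position.
They account for the factors $\delta$, $D$, and $S$.
We show that the last two guesses can often be deferred until the data determines them.

Our first result concerns ensembles of any number $\ell$ of trees.
On $n$ examples, we achieve the running time
\[
\Bigl(\delta\cdot\min\bigl\{1.5\,DS,\ \ D^{1-1/\ell}S^2,\ \ 81\sqrt{nS}\bigr\}\Bigr)^{S}\cdot\poly
\]
(Theorem~\ref{thm:ensembles}).
The first term comes from a closer count of the branches in~\cite{KKSS}.
For $\ell\ge2$, small domains, and many examples, this constant factor in the base is all that we gain.
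The second term lowers the exponent of $D$ by saving all threshold guesses in the largest tree.
For $\ell=1$ it gives $(\delta s^2)^s\cdot\poly$ (Corollary~\ref{cor:domain-free}).
The third term is aimed at continuous features.
There $D=\Theta(n)$, and the exponent of $n$ drops from $S$ to $S/2$.

Our second and main result is that a smallest decision tree can be computed in $(6\delta\log D)^{2s}\cdot\poly$ time (Theorem~\ref{thm:trees}).
The same algorithm also runs in $(9\delta\log D\log(4Ds))^s\cdot\poly$ time, so its base never exceeds that of Staus et al.\ by more than a constant factor.
For small domains we reduce the base to $\Oh(\delta D\log(\delta D))$ (Theorem~\ref{thm:small}).
With binary features, this is within a factor $\Oh(\log\delta)$ of the base of the standard search tree for $\delta$-\textsc{Hitting Set}, which is a special case~\cite{OS21}.

Finally, we prove that the bounds $(\delta\log D)^{\Oh(s)}$ and $(\delta s)^{\Oh(s)}$ are tight.
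The lower bound in~\cite{KKSS}, which builds on~\cite{OS21,CHKX}, excludes the running time $\delta^{o(s)}\cdot\poly$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
It says nothing about small $\delta$.
Under the same assumption, we exclude $(s+\log D)^{o(s)}\cdot\poly$ for $\delta\le15$ (Theorem~\ref{thm:lower}).
Thus, for constant $\delta$, single-exponential time in $s$ is possible on bounded domains and presumably impossible on unbounded ones.
We do not use the Exponential Time Hypothesis, whose refutation has recently been announced; see~\cite{AfterETH}.

We build on several known ideas.
Lemma~\ref{lem:insert} is a form of the refinement step of~\cite{KKSS}.
Trees without thresholds and the binary search for an extreme threshold appear in~\cite{OS21,EOPS,Kob}, and Eiben et al.\ also derive candidate features from such extreme thresholds.
Lemma~\ref{lem:push} and the logarithmic bound in Lemma~\ref{lem:walk} adapt the dirty subset constraints of~\cite{Witty}.
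The term $\sqrt{nS}$ adapts the space partition of Overmars and Yap~\cite{OY} for Klee's measure problem.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and logarithms are binary.
A \emph{training data set} consists of $n$ \emph{examples} $E\subseteq\mathbb R^d$ and their classes $\lambda\colon E\to\{\mathsf{blue},\mathsf{red}\}$.
We assume that both classes occur.
Replacing values by their ranks, we may assume $E\subseteq[D]^d$, where $D\ge2$.
Examples of different classes differ in at most $\delta$ dimensions.
By the triangle inequality, any two examples differ in at most $2\delta$ dimensions.
We fix an arbitrary \emph{reference example} $z\in E$.

A \emph{cut} consists of a dimension $i\in[d]$ and a threshold $h\in[D-1]$.
It sends an example $e$ to the left if $e[i]\le h$ and to the right otherwise.
When $i$ is clear, we denote the two resulting parts of $X\subseteq E$ by $X_{\le h}$ and $X_{>h}$.
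A \emph{decision tree} is an ordered binary tree with a cut at each inner node and a class $\cla(q)$ at each leaf $q$.
Its \emph{size} is the number of inner nodes.
It \emph{classifies} $X$ if every $e\in X$ reaches a leaf of class $\lambda(e)$.
An \emph{ensemble} is a list of decision trees.
It classifies $X$ if the majority vote is correct on $X$, with ties going to $\mathsf{blue}$.

\begin{quote}
\textsc{Minimum Tree Ensemble Size} (\MTES)\\
\emph{Instance:} A training data set $(E,\lambda)$ and positive integers $\ell$ and $S$.\\
\emph{Question:} Can $E$ be classified by $\ell$ trees whose sizes sum to at most $S$?
\end{quote}

In \MMTES, each tree must instead have size at most $s$.
The case $\ell=1$ is \textsc{Minimum Decision Tree Size} (\DTS).
A \emph{solution} is an ensemble or a tree as asked for.
We take $\ell$ to be given in unary, and we may assume $s\le n$ and $S\le\ell n$.
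By $\poly$ we mean a polynomial of fixed degree in the input size.
A problem is in FPT for a parameter $k$ if it can be solved in $f(k)\cdot\poly$ time for some function $f$.
\textsc{Clique} is W[1]-complete for the clique size; see~\cite{Cygan}.

We bound the sizes of search trees as follows.

\begin{observation}\label{obs:weights}
Suppose that the branches at each node of a finite search tree have positive weights of sum at most $1$.
If the product of the weights on each root-leaf path is at least $1/N$, then there are at most $N$ leaves.
\end{observation}

Indeed, these products sum to at most $1$.

\section{Witness Trees with Open Thresholds}

A \emph{sketch} $P$ is a decision tree in which some inner nodes have a dimension but no threshold, and in which each leaf $q$ has a \emph{witness} $\wit(q)\in E$.
Inner nodes without a threshold are \emph{open} and the others are \emph{fixed}.
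A \emph{completion} of $P$ gives thresholds to the open nodes so that every witness reaches its own leaf.
We only consider sketches that have a completion.

For an open node $v$, let $I_v$ be the interval of thresholds that send the witnesses of its left subtree to the left and those of its right subtree to the right.
For a fixed node, $I_v$ contains just its threshold.
A completion is then an independent choice from each $I_v$.
We write $P_x$ for the sketch rooted at a node $x$ and $\wit(P)$ for the set of all witnesses.

Let $T$ be a decision tree and $\emptyset\ne W\subseteq E$.
We obtain $T|W$ by deleting all nodes that no example of $W$ reaches and then \emph{bypassing} all inner nodes that are left with one child.
A bypassed node \emph{sits on} $x$ if $x$ is the first node of $T|W$ below it.
The tree $T$ \emph{refines} $P$ if $T|\wit(P)$ is a completion of $P$.
In this case we regard the nodes of $P$ as nodes of $T$.
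In particular, $P$ is not larger than $T$.

The \emph{insertion} $(x,e,i)$ puts a new open node of dimension $i$ directly above the node $x$.
Its other child is a new leaf with witness $e$ and class $\lambda(e)$.
The insertion is \emph{allowed} if the result has a completion for some order of the two children.
This order is then unique, and $e$ differs in dimension $i$ from every witness of $P_x$.

\begin{lemma}\label{lem:insert}
Let $T$ refine $P$ and classify $e$ correctly.
Suppose that in $T|\wit(P)$ the example $e$ reaches a leaf $q$ with $\cla(q)\ne\lambda(e)$.
Then $T$ refines the result of an allowed insertion $(x,e,i)$, where $x$ lies on the path from the root to $q$ and a bypassed node sits on $x$.
\end{lemma}

\begin{proof}
Let $W=\wit(P)$.
As long as $e$ stays on nodes of $T$ that are reached by $W$, it follows the same path in $T|W$, apart from bypassed nodes.
The two trees give $e$ different classes, so $e$ leaves these nodes, say after the node $u$.
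Then $W$ reaches only the other child of $u$.
Hence $u$ is bypassed and sits on some node $x$, and $e$ reaches $x$ in $T|W$.
Adding $e$ to $W$ restores $u$ and adds the leaf of $e$ as its child.
We take $i$ to be the dimension of $u$.
\end{proof}

With open thresholds, there may be no example that all completions misclassify.
The next lemma provides a small substitute.
An \emph{obstruction} for a sketch $A$ and a set $X\subseteq E$ is a set of pairs $(q,e)$, at most one for each leaf $q$, with $e\in X$ and $\lambda(e)\ne\cla(q)$.
We require that, in every completion of $A$, there is a pair $(q,e)$ such that $e$ reaches $q$.

\begin{lemma}\label{lem:obstruction}
Given a sketch $A$ with $k$ leaves and $X\subseteq E$, one can compute in $1.01^k\cdot\poly$ time either a completion that classifies $X$ or an obstruction.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate.
Otherwise, let $v$ be the root, with left subtree $A_1$ and right subtree $A_2$.
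By symmetry, assume that $A_1$ has at most $k/2$ leaves.
By binary search with recursive calls, find the largest $h\in I_v$ such that a completion of $A_1$ classifies $X_{\le h}$.
If there is none, put $h=\min I_v-1$.

If $h+1\in I_v$, then the search has produced an obstruction $O_1$ for $A_1$ and $X_{\le h+1}$.
If $h\in I_v$, then we recurse on $A_2$ and $X_{>h}$.
This either gives the desired completion of $A$, with threshold $h$ at $v$, or an obstruction $O_2$.
In the absence of a completion we return $O_1\cup O_2$, where an undefined set is empty.
This is an obstruction: a threshold of at least $h+1$ at $v$ sends all examples of $O_1$ to $A_1$, and a threshold of at most $h$ sends all examples of $O_2$ to $A_2$.

Let $L=\lceil\log D\rceil$.
There are at most $L$ calls on $A_1$ and one on $A_2$.
By induction, there are at most $(2k-1)L^{\log k}$ calls in total.
Finally, $L^{\log k}\le 2^{(\log^2L+\log^2k)/2}=\Oh(D\cdot1.01^k)$.
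\end{proof}

\section{Faster Algorithms for Tree Ensembles}

\begin{theorem}\label{thm:ensembles}
\MTES\ can be solved in $(\delta\beta)^S\cdot\poly$ time, where
\[
\beta=\min\bigl\{1.5\,DS,\ D^{1-1/\ell}S^2,\ 81\sqrt{nS}\bigr\}.
\]
The same holds for \MMTES\ with $S=s\ell$.
\end{theorem}

For the second term, we keep the thresholds of one tree open throughout and branch on the examples of an obstruction.
For the third term, we guess each cut only roughly, in such a way that the remaining choices are independent.

\begin{proof}
We treat \MTES.
For \MMTES, we additionally discard all branches in which a tree has size more than $s$.

\emph{The second term.}
A state consists of sketches $P_1,\dots,P_\ell$, of which only $P_1$ may have open nodes.
Initially, each sketch is a leaf with witness $z$.
We try both classes for $P_1$ and each possible number of blue leaves among the others.

Consider a state with $j$ inner nodes in total.
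The votes of $P_2,\dots,P_\ell$ are known.
If some example gets the wrong majority whatever $P_1$ votes, then let $Y$ consist of this example.
Otherwise, let $X$ be the set of examples that need a correct vote from $P_1$, and apply Lemma~\ref{lem:obstruction} to $P_1$ and $X$.
If we get a completion, we accept.
If we get an obstruction, let $Y$ be the set of its examples.
Now $|Y|\le j+1$, and for every completion of $P_1$ the ensemble misclassifies an example of $Y$.

If $j<S$, then we branch over all $e\in Y$ and all allowed insertions $(x,e,i)$ of two kinds.
In the first kind, $x$ is any node of $P_1$.
In the second kind, $x$ lies on the path of $e$ in a sketch $P_k$, $k\ge2$, that misclassifies $e$, and we also branch over the threshold of the new node.
Those of these sketches that consist of one leaf are identical, and we use only one of them.
We permit at most $(1-1/\ell)S$ insertions of the second kind.

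For the running time, suppose that $P_1$ has $j_1$ inner nodes.
It offers $2j_1+1$ nodes $x$.
A path in another sketch with $j_k\ge1$ inner nodes has at most $2j_k$ nodes.
Together with one single leaf, there are at most $2(j+1)$ choices of $x$ for each $e$, and then at most $2\delta$ choices of $i$.
Give each branch the weight $1/(4\delta(j+1)^2)$, divided by $D$ for the second kind.
By Observation~\ref{obs:weights}, each of the $2\ell$ search trees has at most
$(4\delta)^S(S!)^2D^{(1-1/\ell)S}$
leaves.
Each state takes $1.01^S\cdot\poly$ time.
The bound follows from Stirling's formula, since $4\cdot1.01<\mathrm e^2$.

For the correctness, note that we only accept solutions.
Conversely, let $T_1,\dots,T_\ell$ be a solution in which $T_1$ is largest.
The other trees have at most $(1-1/\ell)S$ cuts in total.
Call a state \emph{good} if, after permuting $T_2,\dots,T_\ell$, each $T_k$ refines $P_k$.
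One initial state is good.
In a good state that is not accepted, the ensemble of the trees $T_k|\wit(P_k)$ misclassifies some $e\in Y$.
Hence, for some $k$, the tree $T_k$ is right on $e$ and $T_k|\wit(P_k)$ is wrong.
If $k\ge2$ and $P_k$ is a single leaf, we permute so that it is the one we use.
Lemma~\ref{lem:insert} now gives a branch to a good state.
This branch respects both budgets, because no sketch is larger than a tree that refines it.
Thus we eventually accept.

\emph{The first term.}
Treat $P_1$ like the other sketches and permit $S$ insertions of the second kind.
Then $Y$ is a single misclassified example, and there are at most $4\delta D(j+1)$ branches.
Each search tree has at most $(4\delta D)^SS!$ leaves, and $4/\mathrm e<1.5$.

\emph{The third term.}
Here we distinguish the two children of a node by whether its cut sends $z$ to them.
We first guess the ensemble without its cuts.
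The trees of positive size are described by listing their inner nodes in preorder and stating for each child whether it is inner, blue, or red.
With the trees of size zero, this gives $\Oh(\ell\cdot9^S)$ possibilities.

List all cuts by dimension and then by threshold.
An example $e$ has a \emph{switch} in the gap between two consecutive cuts if exactly one of them separates $e$ from $z$.
The cuts that separate $e$ from $z$ form at most $2\delta$ intervals, so $e$ has at most $4\delta$ switches.
Let $b=\lceil\sqrt{n/S}\rceil$.
Sort the switches of all examples by their gaps and mark the gap of every $b$th switch.
This marks at most $4\delta\sqrt{nS}$ gaps.

For one inner node after the other, we now guess an interval of the list that contains its cut.
An example is \emph{undecided} at the node if it has a switch between two cuts of that interval.
The candidate intervals are obtained by splitting the list at the marked gaps and at all switches of examples that are undecided at earlier nodes.
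Because of the marked gaps, at most $b-1\le\sqrt{n/S}$ examples are undecided at any node.
So there are at most $1+4\delta\sqrt{nS}+4\delta S\sqrt{n/S}\le9\delta\sqrt{nS}$ candidates.

In the end, each example is undecided at no more than one node, and its majority vote depends only on the cut of that node.
We check the examples that are undecided nowhere.
Then we look, for each node separately, for a cut in its interval under which its undecided examples are classified correctly.
This decides in polynomial time whether the guesses extend to a solution.
The total time is $(81\delta\sqrt{nS})^S\cdot\poly$.
\end{proof}

\begin{corollary}\label{cor:domain-free}
\DTS\ can be solved in $(\delta s^2)^s\cdot\poly$ time.
\end{corollary}

\section{Tight Algorithms for Decision Trees}

\subsection{An Efficient Algorithm for Arbitrary Domains}

\begin{theorem}\label{thm:trees}
\DTS\ can be solved in $(6\delta\log D)^{2s}\cdot\poly$ time and in $(9\delta\log D\log(4Ds))^s\cdot\poly$ time.
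\end{theorem}

We guess a threshold only if both subtrees of its node have more than $\log D$ leaves.
This happens so rarely that all these guesses together cost a factor of $2^s$.
At any other node, we let the small subtree take as many examples as it can classify.
Either this is at least as good as what a solution does, or the small subtree has a small obstruction that reveals a new cut.

Put
\[
K=\lfloor\log D\rfloor\qquad\text{and}\qquad r=\min\{\log(s+1),\ \delta(K+1)\}.
\]
In this subsection, all sketches have size at most $s$ and each witness has the class of its leaf.
A node $x$ of a sketch $P$ is \emph{exposed} if all its proper ancestors are fixed.
In this case the set $E[x]$ of examples that reach $x$ is defined.
We call an exposed node $x$ \emph{solved} if a completion of $P_x$ classifies $E[x]$.
Lemma~\ref{lem:obstruction} allows us to test this.
Note that, if $T$ refines $P$, then all examples that reach $x$ in $T$ belong to $E[x]$.

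An unsolved fixed node has an unsolved child.
So if the root is unsolved, we can descend along unsolved nodes until we first arrive at a leaf or an open node.
We call such a path a \emph{walk}.
Its \emph{forks} are its fixed nodes with two unsolved children.

\begin{lemma}\label{lem:walk}
If the root is unsolved, then one can find a walk with at most $r$ forks in $1.01^s\cdot\poly$ time.
\end{lemma}

\begin{proof}
We construct two walks and take the better one.
The first continues at each fork into a subtree with the fewest leaves.
It has at most $\log(s+1)$ forks.

For the second, let $J_i\subseteq[D]$ be the interval of values in dimension $i$ that are consistent with the walk so far.
A fork of dimension $i$ splits $J_i$ into two nonempty parts.
If $z[i]\in J_i$, then we take the part that does not contain $z[i]$.
Otherwise, we take a shortest part.
Each dimension thus occurs in at most $K+1$ forks.

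Let $v$ be the last node of this walk.
Every example in $E[v]$ differs from $z$ in the dimensions of all forks.
The set $E[v]$ contains the witnesses of $P_v$.
If all its examples had the same class, then so would all leaves of $P_v$, and $v$ would be solved.
Hence $E[v]$ contains an example whose class is not $\lambda(z)$.
It follows that the forks use at most $\delta$ dimensions.
\end{proof}

Among the fixed nodes of a walk, only the forks are needed as positions for insertions.

\begin{lemma}\label{lem:push}
Fix a walk in $P$.
If some solution refines $P$, then there is such a solution in which no bypassed node sits on a fixed node of the walk other than a fork.
\end{lemma}

\begin{proof}
Let $T$ be a solution that refines $P$.
We treat the fixed non-fork nodes $y$ of the walk from top to bottom.
Let $y_1$ be the solved child of $y$ in $P$ and $y_2$ the other child.
Suppose that bypassed nodes sit on $y$, and let $u$ be the topmost one.
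We replace the subtree $T_u$ by the following tree.
Its root is $y$, with the same cut.
On the side of $y_1$ we put a completion of $P_{y_1}$ that classifies $E[y_1]$.
On the side of $y_2$ we put $T_u$, with $T_y$ replaced by its subtree on the side of $y_2$.

All examples that reach $u$ belong to $E[y]$.
Those sent towards $y_1$ belong to $E[y_1]$ and are classified correctly.
The others reach the same leaf as before.
The size does not grow, because the discarded subtree contained all nodes of $P_{y_1}$.
The new tree refines $P$, no bypassed node sits on $y$, and nothing has changed further up.
\end{proof}

We can now state the algorithm.
It starts from a single leaf with witness $z$ and class $\lambda(z)$, and processes a sketch $P$ as follows.

\begin{enumerate}
\item If the root is solved, accept.
Otherwise, compute a walk by Lemma~\ref{lem:walk} and let $v$ be its last node.
\item Distinguish three cases.
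\begin{enumerate}
\item The node $v$ is a leaf.
Let $O=\{(v,e)\}$ for some $e\in E[v]$ with $\lambda(e)\ne\cla(v)$.
\item The node $v$ is open and both its subtrees have more than $K$ leaves.
For each threshold in $I_v$, create a branch that fixes $v$ to it.
Let $O=\emptyset$.
\item The node $v$ is open and has a subtree $A$ with at most $K$ leaves, say the left one; the other case is symmetric.
Let $h\in I_v$ be largest such that a completion of $A$ classifies $E[v]_{\le h}$, or $h=\min I_v-1$ if there is no such threshold.
If $h\in I_v$, create a branch that fixes $v$ to $h$.
If $h+1\in I_v$, let $O$ be an obstruction for $A$ and $E[v]_{\le h+1}$; otherwise let $O=\emptyset$.
\end{enumerate}
\item If $P$ has size less than $s$, create a branch for each $(q,e)\in O$ and each allowed insertion $(x,e,i)$ in which $x$ is a fork or lies on the path from $v$ to~$q$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
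We begin with the running time.
In Step~3 there are at most $K$ pairs $(q,e)$, and for each at most $r+K+1$ nodes $x$.
As $e$ and $\wit(q)$ have different classes, there are at most $\delta$ dimensions $i$.
So Step~3 creates at most
\[
B=\delta K(K+r+1)
\]
branches.
Give each of them the weight $1/(2B)$.
Give the branch of Case~(c) the weight $1/2$ and each branch of Case~(b) the weight $1/D$.

Along a path of the search tree, we insert at most $s$ nodes and fix at most $s$ nodes.
Suppose that Case~(b) occurs $m\ge1$ times.
Subtrees never lose leaves, so the last sketch has $m$ nodes with more than $K$ leaves on both sides.
It therefore has $m+1$ disjoint subtrees with at least $K+1$ leaves each.
Thus $m\le s/(K+1)$ and $D^m\le2^s$.
By Observation~\ref{obs:weights}, the search tree has at most $(8B)^s$ leaves.
Its depth is at most $2s$, so the total time is $(9B)^s\cdot\poly$.
The two bounds follow from
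\[
B\le\delta(\delta+1)K(K+1)\le4\delta^2\log^2D
\qquad\text{and}\qquad
K+r+1\le\log(4Ds).
\]

For the correctness, note that an accepted sketch can be completed to a solution.
Call a sketch \emph{good} if some solution refines it.
If there is a solution, then the initial sketch is good.
It remains to show that a good sketch $P$ that is not accepted has a branch to a good sketch.
Let $T$ be a solution as in Lemma~\ref{lem:push}.

In Case~(b), we fix $v$ to its threshold in $T$.
In Case~(c), let $\theta\in I_v$ be the threshold of $v$ in $T$, and suppose first that $\theta\le h$.
Then $h\in I_v$.
In $T$, change the threshold of $v$ to $h$ and replace its left subtree by a completion of $A$ that classifies $E[v]_{\le h}$.
The right subtree receives a subset of its former examples, including all of its witnesses.
The size does not grow.
So the new tree is a solution, and it refines the sketch in which $v$ is fixed to $h$.

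There remain Case~(a) and Case~(c) with $\theta\ge h+1$.
In both, there is a pair $(q,e)\in O$ such that $e$ reaches $q$ in $T|\wit(P)$.
In Case~(a) this is clear.
In Case~(c), all examples of $O$ reach $v$ and go to the left, so it follows from the definition of an obstruction.
Lemma~\ref{lem:insert} gives an insertion $(x,e,i)$ whose result is refined by $T$.
In particular, $P$ has size less than $s$.
Since a bypassed node sits on $x$, the node $x$ is a fork or lies on the path from $v$ to $q$.
Hence Step~3 tries this insertion.
\end{proof}

\subsection{An Efficient Algorithm for Small Domains}

For binary features and large $s$, the base in Theorem~\ref{thm:trees} is quadratic in $\delta$.
One factor $\delta$ pays for the position of the new cut.
We now defer the position instead of the threshold.

\begin{theorem}\label{thm:small}
There is a constant $c$ such that \DTS\ can be solved in $(c\,\delta D\log(\delta D))^s\cdot\poly$ time.
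\end{theorem}

It is convenient to write decision trees in the manner of ripple-down rules~\cite{CJ}.
An example \emph{satisfies} a cut if the cut separates it from $z$.
A \emph{rule tree} is a rooted ordered tree in which each node has a class and each non-root node, called a \emph{rule}, has a cut.
An example starts at the root and repeatedly moves to the first child whose cut it satisfies.
When there is no such child, it \emph{stops} and receives the class of the current node.

Decision trees of size $s$ correspond to rule trees with $s$ rules.
The cuts on the path of $z$ become, in order, the children of the root, and the leaf of $z$ gives the class of the root.
The subtrees that branch off this path are converted recursively.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Each example satisfies at most $\Delta=2\delta(D-1)$ cuts.
Let $K=\lceil\log\Delta\rceil$.
We describe a procedure that builds a rule tree by guessing, and we try all of its runs.

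\emph{The procedure.}
Each rule is first created, then explored by a recursive call, and then \emph{attached} to some node as its last child.
For a sequence $\tau$ of nodes, let $X(\tau)$ be the set of examples that satisfy the cuts of all rules in $\tau$ and the cut of no rule currently attached to a node of $\tau$.

The procedure $\textsc{Explore}(\pi,\rho)$ takes a sequence $\pi=(a_0,\dots,a_j)$ that starts with the root and a possibly empty sequence $\rho$ of rules.
It explores the last node $u$ of the concatenation $\pi\rho$.
Let $\pi_i=(a_0,\dots,a_i)$.
The intended path to $u$ is $\pi_i\rho$ for an index $i$ that need not be known yet.
Note that $X(\pi_i\rho)$ shrinks as $i$ grows.
The procedure repeats the following steps.

\begin{enumerate}
\item Let $m$ be the least $i\in\{0,\dots,j\}$ such that all examples of $X(\pi_i\rho)$ have the class of $u$, or $m=j+1$ if there is none.
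\item Guess whether to return, where returning requires $m\le j$ and continuing requires $m\ge1$.
On returning, record $m(u)=m$.
\item Take the first example $e\in X(\pi_{m-1}\rho)$ that does not have the class of $u$.
Create a rule $g$, guess its class, and guess its cut among those that $e$ satisfies.
Then guess one of the following.
\begin{enumerate}
\item Guess a nonempty prefix $\rho'$ of $\rho$.
Call $\textsc{Explore}(\pi,\rho'g)$ and attach $g$ to the last node of $\rho'$.
\item Call $\textsc{Explore}(\pi,(g))$.
Attach $g$ to $a_i$, where $i$ is the largest value $m(\cdot)$ among $g$ and its descendants.
\item Guess $i\le j$.
Call $\textsc{Explore}(\pi_ig,())$ and attach $g$ to $a_i$.
If $i<j$, we call this a \emph{jump}.
\end{enumerate}
\end{enumerate}

We guess the class of the root $a_0$, call $\textsc{Explore}((a_0),())$, and accept if the resulting tree classifies $E$.
We only permit guesses that keep $|\rho|\le K$ and $j\le\Delta$, the number of rules at most $s$, and the number of jumps at most $s/K$.

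\emph{Running time.}
Step~2 is executed at most $2s+1$ times, and we give both outcomes the weight $1/2$.
In Step~3, the class and the cut together get the weight $1/(2\Delta)$.
Each of the at most $K+2$ options that are not jumps gets the weight $1/(K+3)$, and each jump gets $1/((K+3)\Delta)$.
Since $\Delta^{s/K}\le2^s$, Observation~\ref{obs:weights} shows that there are $\Oh((16\Delta(K+3))^s)$ runs.
Each takes polynomial time.

\emph{Correctness.}
Let $T$ be the rule tree of a smallest solution.
By minimality, every rule is reached by some example and no cut occurs twice on a path.
Hence $T$ has height at most $\Delta$.
Call a rule of $T$ \emph{small} if its subtree has at most $K$ nodes, and call all other nodes \emph{large}.
We construct a run with the following invariants.

\begin{enumerate}
\item[(i)] The created nodes are distinct nodes of $T$, and each attached rule is attached to one of its proper ancestors in $T$.
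\item[(ii)] In each call, $\pi$ is a path of large nodes of $T$, the rules in $\rho$ are small, and the path from the root to $u$ in $T$ is $\pi_{i^*}\rho$ for some $i^*\le j$.
\item[(iii)] The node $u$ precedes the nodes of all enclosing calls in the postorder of $T$.
\end{enumerate}

In Step~2 we return if $m\le i^*$.
Otherwise, $e\in X(\pi_{m-1}\rho)\subseteq X(\pi_{i^*}\rho)$.
So $e$ satisfies all cuts on the path to $u$ in $T$, but it does not stop at $u$, as $T$ is a solution.
Thus it leaves the path from some node $a$ to a child $g$.
Either $a=u$, or $g$ is an earlier sibling of the next node of the path.
In both cases $g$ precedes $u$ in postorder, so by (iii) it is not being explored.
It is not attached either: by (i), it would be attached to a node of $\pi_{i^*}\rho$, contradicting $e\in X(\pi_{i^*}\rho)$.
Hence $g$ is new, and we create it.

If $a$ is small, we use option~(a) with the prefix that ends in $a$.
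If $a$ is large and $g$ is small, we use option~(b).
If $g$ is large, we use option~(c) with $a_i=a$.
This maintains (ii) and (iii).
Options~(a) and~(c) attach $g$ to $a$.
In option~(b), the calls for $g$ and its descendants all have $a_{i^*}=a$.
So their values $m(\cdot)$ are at most the index of $a$, and (i) is maintained as well.

The run respects the bounds on $|\rho|$, on $j$, and on the number of rules.
In a jump, $g$ is a large child of a node $a_i$ that already has a created large child, namely $a_{i+1}$.
So the number of jumps is less than the number of leaves in the tree of large nodes.
If there is a jump, then these leaves are rules with disjoint subtrees of more than $K$ nodes.
Thus there are at most $s/K$ jumps.

Finally, let an example $e$ stop at $u$ in the tree that the run builds, and let $\tau$ be the path to $u$ in that tree.
Then $\tau=\pi_i\rho$ for some $i\ge m(u)$, where $\pi$ and $\rho$ belong to the call for $u$.
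Consider the moment at which this call returns.
No node of $\tau$ has been attached yet.
So every rule that is attached to a node of $\tau$ is a child of $u$ or will be an earlier sibling of a node of $\tau$.
Hence $e$ does not satisfy its cut.
Therefore $e\in X(\tau)$ at that moment, and $e$ has the class of $u$.
\end{proof}

\subsection{A Matching Lower Bound}

We now show that the factor $\log D$ in Theorem~\ref{thm:trees} and the polynomial in $s$ in Corollary~\ref{cor:domain-free} are needed.

\begin{theorem}\label{thm:lower}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, \DTS\ cannot be solved in $(s+\log D)^{o(s)}\cdot\poly$ time, even if $\delta\le15$.
\end{theorem}

We pass through a problem in which the shape of a rule tree is given and only its order and thresholds are sought.
A \emph{system} consists of a rooted tree $H$ of height at most two, whose non-root nodes we again call rules, and a list of \emph{items}.
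An item
\[
(x\mid f_1{:}\,r_1,\ \dots,\ f_m{:}\,r_m),\qquad 2\le m\le6,
\]
has integer \emph{ranks} $r_1,\dots,r_m\ge0$ for distinct rules $f_1,\dots,f_m$.
It also has a \emph{forbidden node} $x$, which is the root or one of these rules.
A \emph{schedule} orders the children of each node and gives each rule $f$ an integer \emph{limit} $\theta(f)\ge0$.
A rule $f$ \emph{catches} the items that have a rank of at most $\theta(f)$ for $f$.
An item starts at the root and repeatedly moves to the first child that catches it, stopping when there is none.
The schedule is \emph{feasible} if no item stops at its forbidden node.

\begin{lemma}\label{lem:system}
Given a system with $p$ rules and ranks at most $R$, one can compute in polynomial time an instance of \DTS\ with $s=3p+2$, $D\le R+2$, and $\delta\le15$ that has a solution if and only if the system has a feasible schedule.
\end{lemma}

\begin{proof}
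\emph{Construction:}
Obtain $H^+$ from $H$ by giving each node $x$ two new children $y_x$ and $y'_x$, called \emph{labels}.
The dimensions are the $3p+2$ non-root nodes of $H^+$.
Rules of $H$ take values in $\{0,\dots,R+1\}$ and labels take values in $\{0,1\}$.
Let $\Pi(x)$ be the set of non-root nodes on the path from the root to $x$ in $H^+$.
For a set $F$ of dimensions, let $\chi(F)$ be the point that has the largest value in each dimension of $F$ and is $0$ elsewhere.
We create the following examples.
\begin{itemize}
\item For each label $y$, the blue example $\chi(\Pi(y))$, and for each $f\in\Pi(y)$, the red example $\chi(\Pi(y)\setminus\{f\})$.
\item For each rule $f$ of $H$ with parent $x$, the red example $\chi(\Pi(f)\cup\{y_x\})$.
\item For each item, a blue example.
It has the value $R+1-r_i$ in dimension $f_i$.
It has the value $1$ in dimension $y_x$ whenever $x$ is the root or one of the $f_i$, unless $x$ is forbidden.
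All its other values are $0$.
\end{itemize}
Examples of the first two types have at most three nonzero values, and those of the third type have between four and twelve.
Hence no point gets two classes, and $\delta\le15$.
The origin is an example, and we take it as $z$.

\emph{Correctness:}
Take a feasible schedule, without loss of generality with limits at most $R$.
Order $H^+$ accordingly, with the labels last.
Let the cut of a rule $f$ of $H$ be satisfied by the values of at least $R+1-\theta(f)$, and that of a label by the value $1$.
Make the labels blue and the nodes of $H$ red.
In this rule tree, $\chi(\Pi(y))$ stops at $y$, the example $\chi(\Pi(y)\setminus\{f\})$ stops at the parent of $f$, and $\chi(\Pi(f)\cup\{y_x\})$ stops at $f$.
If an item stops at $x$, then its example stops at $y_x$.
So we have a solution.

Conversely, take a solution.
By the examples of the first type, the path of $\chi(\Pi(y))$ contains, for each $f\in\Pi(y)$, a cut in dimension $f$ that separates $0$ from the largest value.
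Since $s$ is the number of dimensions, each dimension is cut exactly once.
Let $Q$ be the corresponding rule tree, and identify its rules with the dimensions.

The rules of $Q$ that $\chi(\Pi(y))$ visits are exactly those in $\Pi(y)$.
So $\Pi(y)$ is the set of rules on a path from the root of $Q$.
The same then holds for $\Pi(x)=\Pi(y_x)\cap\Pi(y'_x)$, for each node $x$ of $H$.
By induction on the depth, each node has the same parent in $Q$ as in $H^+$.
The example $\chi(\Pi(x))$ stops at $x$ for every node $x$ of $H^+$, so the labels are blue and the nodes of $H$ are red.
By the examples of the second type, $y_x$ comes after all children of $x$ in $H$.

Take the orders from $Q$, and let $R+1-\theta(f)$ be the least integer value that satisfies the cut of $f$.
Then each item visits the same nodes of $H$ as its example.
If it stopped at its forbidden node, then its example would stop there too and be misclassified.
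\end{proof}

The core of the reduction is a system with $\Oh(K^2)$ rules that has to choose one of $K^{K^2}$ values.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(G,k)$ be an instance of \textsc{Clique} with $N$ vertices.
Let $K\ge2$ be least with $K^{K^2}\ge N$.
For $K\ge3$ we have $K^2\log K\le4(K-1)^2\log(K-1)$, so in all cases $K^{K^2}\le16N^4$.

We use words over $[K]$ and compare words of equal length lexicographically.
Let $\#\alpha\ge1$ be the position of $\alpha$ among the words of its length.
The word $\bar\alpha$ arises by replacing each letter $j$ by $K+1-j$; this reverses the order.
For a word $p$ of length at most $K$, let $\pad(p)$ be $p$ filled up with $1$s to length $K$, and let $\mu(p)=\#\overline{\pad(p)}$.
A \emph{cell of stage $i$}, where $0\le i\le K$, is a word of length $iK$.

\emph{Construction:}
We first describe a \emph{selector}.
The children of the root are $2K^2$ \emph{pool rules} and the rules $v_i^+$ and $v_i^-$ for $i\in[K]$.
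Each of the latter has its own children $b_2,\dots,b_K$, $w_1,\dots,w_K$, and $g_1,\dots,g_K$.
These are $8K^2$ rules in total.

For each cell $\alpha$ we define a set $U(\alpha)$ of pool rules, starting with the empty set at stage $0$.
If $\alpha$ has stage less than $K$, then we choose $K^2$ distinct pool rules $c(\alpha,h,j)$, $h,j\in[K]$, outside $U(\alpha)$.
For $t\in[K]^K$ we put
\[
U(\alpha t)=U(\alpha)\cup\{c(\alpha,h,t_h)\mid h\in[K]\}.
\]
The choice is always possible because $|U(\alpha)|\le K^2$.

To \emph{guard} an item by a cell $\alpha$ of stage $i\ge1$ means to add the ranks $v_i^+{:}\,\#\alpha$ and $v_i^-{:}\,\#\bar\alpha$.
The cell \emph{survives} a schedule if $\theta(v_i^+)<\#\alpha$ and $\theta(v_i^-)<\#\bar\alpha$.
Guarding by the cell of stage $0$ has no effect, and this cell always survives.

Let $i\in[K]$, let $\alpha$ be a cell of stage $i-1$, and let $v=v_i^+$.
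For all $h,j\in[K]$, $p\in[K]^{h-1}$, and $t\in[K]^K$, we add the following items, each guarded by $\alpha$:
\begin{align}
&(w_h\mid v{:}\,0,\ \ w_h{:}\,j,\ \ b_{j+1}{:}\,0,\ \ c(\alpha,h,j){:}\,0),\label{i1}\\
&(b_j\mid v{:}\,\#(\alpha\,\pad(p)),\ \ b_j{:}\,\mu(pj),\ \ w_h{:}\,0)&&\text{if }j\ge2,\label{i2}\\
&(v\mid v{:}\,0,\ \ b_j{:}\,\mu(pj),\ \ w_h{:}\,j,\ \ g_{h-1}{:}\,\#p)&&\text{if }j\ge2,\label{i3}\\
&(g_h\mid v{:}\,0,\ \ g_h{:}\,\#(pj),\ \ g_{h-1}{:}\,\#p,\ \ w_h{:}\,j+1),\label{i4}\\
&(v\mid v{:}\,\#(\alpha t),\ \ g_K{:}\,\#t).\label{i5}
\end{align}
Entries for $b_{K+1}$ and $g_0$ are omitted, and so is the entry $w_h{:}\,K+1$.
For $v=v_i^-$ and its children we add the same items, also guarded by $\alpha$, with two changes.
In \eqref{i1} we use $c(\alpha,h,K+1-j)$, and in the ranks for $v$ in \eqref{i2} and \eqref{i5} we replace $\alpha$ by $\bar\alpha$.
Thus each argument about $v_i^+$ and a word $t$ applies equally to $v_i^-$ and $\bar t$.

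Further, for all $h$ and $j\ne j'$ we add the following item, guarded by $\alpha$:
\begin{equation}
(\text{root}\mid c(\alpha,h,j){:}\,i,\ \ c(\alpha,h,j'){:}\,i).\label{i6}
\end{equation}
For each pool rule $c$ and each $v\in\{v_i^+,v_i^-\}$ we add the unguarded item
\begin{equation}
(c\mid c{:}\,i,\ \ v{:}\,0).\label{i7}
\end{equation}

The whole system consists of $k$ selectors that share only the root.
Fix a surjection $\varphi$ from the cells of stage $K$ to the vertices of $G$.
Consider any two selectors and any cells $\gamma,\gamma'$ of stage $K$ such that $\varphi(\gamma)$ and $\varphi(\gamma')$ are equal or nonadjacent.
We add a \emph{conflict item} whose forbidden node is the root and whose only ranks come from guarding it by $\gamma$ in the first selector and by $\gamma'$ in the second.
It stops at the root exactly if both cells survive.
Every item has between two and six ranks, as required.

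\emph{Intuition:}
The rules $v_i^+$ and $v_i^-$ remove the cells of stage $i$ from the two ends of the order.
By \eqref{i6} and \eqref{i7}, for each $h$ only one rule $c(\alpha,h,j)$ can precede them.
These early pool rules spell a word $t$, and items \eqref{i1}--\eqref{i5} let both ends advance up to the cell $\alpha t$ but not over it.
One stage thus makes a choice among $K^K$ values and uses up only $\Oh(K)$ rules.

\emph{Correctness:}
We show that $G$ has a clique of size $k$ if and only if there is a feasible schedule.

$(\Rightarrow)$
Let $\gamma$ be a cell of stage $K$, and let $\alpha_i$ be its prefix of stage $i$.
We give a feasible schedule for one selector in which $\alpha_i$ is the only surviving cell of stage~$i$.
Doing so for preimages of the $k$ clique vertices, and concatenating the orders at the root, also satisfies the conflict items.

For $i=1,\dots,K$ in turn, list the pool rules of $U(\alpha_i)\setminus U(\alpha_{i-1})$ with limit $i-1$, then $v_i^+$ with limit $\#\alpha_i-1$, and then $v_i^-$ with limit $\#\bar\alpha_i-1$.
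The remaining pool rules come last and have limit $K$.
Write $\alpha_i=\alpha_{i-1}t$.
The children of $v=v_i^+$ get the limits
\[
\theta(w_h)=t_h,\qquad\theta(b_j)=\#\bar t-1,\qquad\theta(g_h)=\#(t_1\cdots t_h)-1.
\]
Thus $\mu(pj)\le\theta(b_j)$ exactly if $\pad(pj)>t$.
We list $b_2,\dots,b_K$ in this order and insert each $w_h$ so that it precedes $b_j$ exactly if $t_h<j$.
Then follow $g_1,\dots,g_K$.
For $v_i^-$ we do the same with $\bar t$.

A pool rule with limit at least $i$ comes after $v_i^+$ and $v_i^-$, which settles~\eqref{i7}.
An item of type \eqref{i1}--\eqref{i6} with $\alpha\ne\alpha_{i-1}$ stops at $v_{i-1}^+$, at $v_{i-1}^-$, or at a pool rule.
None of these is forbidden for it.
So let $\alpha=\alpha_{i-1}$ and $p^*=t_1\cdots t_{h-1}$.
\begin{itemize}
\item Item \eqref{i1} is not caught by $w_h$ if $j>t_h$.
It stops at its pool rule if $j=t_h$.
If $j<t_h$, then $b_{j+1}$ catches it and precedes $w_h$.
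\item If both $v$ and $b_j$ catch item \eqref{i2}, then $\pad(p)<t<\pad(pj)$.
This implies $p=p^*$ and $t_h<j$, so $w_h$ precedes $b_j$ and takes the item.
\item Item \eqref{i3} is caught by $g_{h-1}$ if $p<p^*$, by $w_h$ if $p=p^*$ and $j\le t_h$, and by $b_j$ in all other cases.
\item If $g_h$ catches item \eqref{i4}, then $p<p^*$, or $p=p^*$ and $j<t_h$.
Accordingly, $g_{h-1}$ or $w_h$ catches it, and both precede $g_h$.
\item If $v$ catches item \eqref{i5} for a word $t'$, then $t'<t$, so $g_K$ catches it too.
\item One of the two pool rules of item \eqref{i6} is not in $U(\alpha_i)$.
It has limit at least $i$ and catches the item.
\end{itemize}

$(\Leftarrow)$
Take a feasible schedule.
We show that in each selector some cell of each stage survives.
By the conflict items, the surviving cells of stage $K$ then give a clique of size $k$.

Let $\alpha$ be a surviving cell of stage $i-1$.
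The ranks added by guarding with $\alpha$ then have no effect.
By \eqref{i6}, for each $h$ there is at most one $j$ with $\theta(c(\alpha,h,j))<i$.
Let $t_h$ be this $j$, or any letter if there is none.
By \eqref{i7}, both $v_i^+$ and $v_i^-$ precede $c(\alpha,h,j)$ whenever $j\ne t_h$.
We claim that $\alpha t$ survives.
By symmetry, it suffices to refute $\theta(v)\ge\#(\alpha t)$ for $v=v_i^+$.

Assume this inequality.
We prove $\theta(g_h)<\#(t_1\cdots t_h)$ by induction on $h$.
Let $p=t_1\cdots t_{h-1}$.
If $h>1$, then $\theta(g_{h-1})<\#p$ by induction, so in no case does an entry $g_{h-1}{:}\,\#p$ have an effect.

Let $j=\min\{\theta(w_h),K\}$ and suppose that $j>t_h$.
Item \eqref{i1} for $h$ and $j$ moves to $v$ and is caught by $w_h$.
It does not stop at $w_h$, so $j<K$ and $b_{j+1}$ precedes $w_h$.
In particular, $\theta(w_h)=j$.
Item \eqref{i2} for $p$ and $j+1$ moves to $v$ because $\pad(p)\le t$.
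It does not stop at $b_{j+1}$, so $\theta(b_{j+1})<\mu(p(j+1))$.
But then item \eqref{i3} for $p$ and $j+1$ stops at $v$, a contradiction.

Hence $j\le t_h$.
So no child of $v$ other than $g_h$ catches item \eqref{i4} for $p$ and $t_h$.
As $g_h$ is forbidden for it, we get $\theta(g_h)<\#(pt_h)$, which completes the induction.
For $h=K$ it follows that item \eqref{i5} for $t$ stops at $v$, a contradiction.

\emph{Lower Bound:}
The system has $8kK^2$ rules, ranks at most $K^{K^2}$, and $k^2K^{\Oh(K^2)}=k^2N^{\Oh(1)}$ items.
Lemma~\ref{lem:system} turns it in polynomial time into an instance of \DTS\ with $\delta\le15$, $s=24kK^2+2$, and $\log D=\Oh(K^2\log K)$.
Suppose that \DTS\ can be solved in $(s+\log D)^{\varepsilon(s)s}\cdot\poly$ time, where $\varepsilon(s)\to0$.
For fixed $k$, both $K$ and $s$ tend to infinity with $N$.
Once $K\ge k$, we have
\[
(s+\log D)^{\varepsilon(s)s}\le K^{\Oh(\varepsilon(s)kK^2)}\le N^{\Oh(\varepsilon(s)k)}.
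\]
This is at most $N$ when $N$ exceeds a bound that depends only on $k$.
(The bound is computable if $\varepsilon$ tends to $0$ effectively.)
So \textsc{Clique} can be solved in $f(k)\cdot N^{\Oh(1)}$ time.
\end{proof}

\section{Extensions}

\paragraph{More classes.}
Theorem~\ref{thm:trees} holds for any number of classes, with the same proof.
The algorithm never guesses the class of a leaf, since it takes the class of the witness.
The parameter $\delta$ enters only in Lemma~\ref{lem:walk} and in the count for Step~3, both times for two examples of different classes.

\paragraph{Misclassifications.}
The bound $(81\delta\sqrt{nS})^S\cdot\poly$ also holds for finding an ensemble of $\ell$ trees and size at most $S$ with the fewest misclassifications.
After the guesses, the number of errors is a constant plus one term for each inner node, and that term depends only on the cut of the node.
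We minimize the terms separately.

\section{Outlook}

For decision trees, Theorems~\ref{thm:trees} and~\ref{thm:lower} leave a gap in the constant of the exponent.
Can the base $\Oh(\delta\log\delta)$ for binary features be lowered to $\Oh(\delta)$?
Can the base $\delta s^2$ for unbounded domains be lowered to $\Oh(\delta s)$?

For ensembles, our bounds are weaker.
The exchange in Lemma~\ref{lem:push} relies on a solved subtree staying solved, and this fails when other trees may still change their votes.
We do not know whether \MTES\ can be solved in $2^{\Oh(S)}\cdot\poly$ time for constant $\delta$ and $D$, even for two trees.

Finally, we have not implemented our algorithms.
The search behind Theorem~\ref{thm:trees} is close to that of the solver of Staus et al.~\cite{Witty}, so it would be natural to test open thresholds there on data with large domains.

\end{document}
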